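# Correcting a Convex Surrogate with Subexponentially Many Black-Box Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a log-concave Gibbs distribution on a convex body in $\mathbb R^d$ when the potential is an expensive black box and a convex surrogate predicts its values with error $\Delta$. Rejection sampling corrects the surrogate with $e^{O(\Delta)}$ black-box queries, and general Markov chains use a number polynomial in $d$. We show that if the error has exponential tails, then $(\Delta+\log d)^{O(\sqrt\Delta)}$ queries suffice. No smoothness, conditioning or gradient accuracy is assumed. The sampler rests on a result of independent interest: a convex rare event of probability $p$, defined by a light-tailed function, can be sampled with $\exp(\tilde O(\sqrt{\log(1/p)}))$ evaluations, where $\tilde O$ also hides a factor $\sqrt{\log\log d}$. We then show that no bound polynomial in $\Delta$ and $\log d$ is possible. In dimension $e^{\Delta^2}$, every algorithm needs $\exp(c\Delta^{1/3})$ queries for sub-Gaussian errors, $\exp(c\Delta^{2/3})$ for mean-square errors, and $\exp(\Delta^{1-o(1)})$ for errors bounded with probability 99%.

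## 1 Introduction

When a potential $U$ is computed by a PDE solver, it is natural to train a surrogate $V$ and sample with $V$ instead. Anonymous (2019) analyzes this approach for constrained Langevin dynamics. That paper argues that a surrogate should learn the gradient of $U$, and it reports that plain regression on values does worse. It also proposes, without analysis, a hybrid sampler that calls the solver to repair the surrogate.

This suggests a question. *If a surrogate has learned only the values of the potential, to within $\Delta$, how many solver calls does it take to turn it into a correct sample?*

The interesting regime is $\Delta\gg1$, since a large penalty weight magnifies a small regression error. The two Gibbs distributions can then be almost singular, and the two gradients can be far apart. Rejection sampling costs $e^{O(\Delta)}$ queries. Ignoring the surrogate costs a polynomial in $d$. We are not aware of a better bound for general convex potentials.

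Our contributions are the following:

1. We give a sampler that uses $(\Delta+\log d)^{O(\sqrt\Delta)}$ queries when the error is bounded or has exponential tails (Theorem 2). This is $d^{o(1)}$ for errors up to $(\log d)^{1.99}$, whereas the bound for rejection sampling requires $\Delta=o(\log d)$.
2. We derive it from an algorithm for convex rare events under an arbitrary log-concave measure of bounded support (Theorem 1).
3. We prove superpolynomial lower bounds for all adaptive algorithms, with a quadratic surrogate and a smooth strongly convex target (Theorem 3). They also show that our tail assumption cannot be weakened to a mean-square bound.

All results count queries only, and computation with the surrogate is free. Throughout, $c$ and $C$ denote positive absolute constants. Proofs are in Appendix B.

## 2 From Surrogate Correction to a Convex Rare Event: Epigraph Lifting

**Assumption A.** The set $\Omega\subset\mathbb R^d$ is a convex body, and $U,V:\Omega\to\mathbb R$ are bounded and convex.

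Write
$$\pi\propto e^{-U}\mathbb 1_\Omega,\qquad \nu\propto e^{-V}\mathbb 1_\Omega,\qquad r=U-V.$$
For $\Delta\ge2$ we consider four error models. Each is required to hold under both $\nu$ and $\pi$.

- **(P)** In probability: $\mathbb P(|r|>\Delta)\le0.01$.
- **(MS)** Mean square: $\mathbb E\,r^2\le\Delta^2$.
- **(SE)** Exponential tails: $\mathbb E\,e^{|r|/\Delta}\le e$.
- **(SG)** Gaussian tails: $\mathbb E\,e^{r^2/\Delta^2}\le e$.

The bound $\sup|r|\le\Delta$ implies (SG), and (SG) implies (SE).

An algorithm knows $\Omega$, $V$ and $\Delta$, and queries exact values $U(x)$ at adaptively chosen points of $\Omega$. Let $Q_{\rm P},Q_{\rm MS},Q_{\rm SE},Q_{\rm SG}$ be the optimal worst-case expected numbers of queries for sampling $\pi$ within total variation (TV) distance $1/4$. They are functions of $d$ and $\Delta$.

**Rejection sampling.** Draw $x\sim\nu$ and accept it with probability $\min(1,e^{-r(x)-\Delta})$. The output law is proportional to $\pi\min(1,e^{r+\Delta})$, so its TV error is at most $\pi(r<-\Delta)$. Under (P) the acceptance probability is at least $0.99e^{-2\Delta}$. Since (MS) implies (P) with $10\Delta$,
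$$Q_{\rm P}\le2e^{2\Delta},\qquad Q_{\rm MS}\le2e^{20\Delta}.\tag{1}$$

The error $r$ is not convex, but it becomes convex after adding one variable.

**Definition.** Let $\mu_*$ have a log-concave density on a bounded convex subset of $\mathbb R^m$, and let $R$ be convex on that set. For $D\ge2$ and $L\ge1$, the pair $(\mu_*,R)$ is a *$(D,L)$-instance* if
$$\mu_*(R\le0)\ge e^{-D},\qquad \mu_*(R>e^L)\le e^{-13D}.$$
The task is to sample $\mu_*(\cdot\mid R\le1)$, knowing $\mu_*$ and querying $R$.

**Lemma 1** (Surrogate Correction as a Rare Event)**.** *Assume A and (SE). Let $0<\varepsilon\le1/4$ and $a=\Delta\log(4e/\varepsilon)$. Define*
$$\mu_*(dx,dy)\propto e^{-y}\,\mathbb 1\{x\in\Omega,\ V(x)\le y\le y_{\max}\}\,dx\,dy,\qquad R(x,y)=2+\frac{U(x)-y}{a}.$$
*If $y_{\max}$ is large enough in terms of $V$ and $a$, this is a $(D,L)$-instance with $D=4a$ and $L=\log(60\Delta)$. The $x$-marginal of $\mu_*(\cdot\mid R\le1)$ is within TV distance $\varepsilon/4+e^{-D}$ of $\pi$.*

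**Remark 1** (Relation to a training distribution)**.** *Assumption D of Anonymous (2019) asks the training distribution to dominate the laws that the sampler visits. If it dominates $\nu$ and $\pi$ with constant $C_0$, and $\mathbb Ee^{|r|/\Delta}\le e$ holds under it, then Jensen's inequality gives (SE) with $\Delta(1+\log C_0)$.*

**Remark 2.** *If $\sup|r|\le\Delta$, the surrogate need not be convex. Its convex envelope also lies between $U-\Delta$ and $U+\Delta$.*

## 3 White-Box Localization: Shrinking the Known Measure Slowly

The sampler needs a way to reveal a random point gradually. The probability of a convex set must change little at each step, and the number of steps must be nearly independent of the dimension. Eldan's (2013) affine-invariant stochastic localization provides this.

**Lemma 2** (Slow Localization)**.** *Let $\mu$ have a log-concave density with bounded support in $\mathbb R^m$, and let $B\ge2$. There is an integer $N=N(B,m)\le C(B+\log m)^4$ and a martingale of probability measures*
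$$\mu_0=\mu,\ \mu_1,\ \dots,\ \mu_{N-1},\ \mu_N=\delta_X$$
*with the following properties. For $i<N$, the measure $\mu_i$ is log-concave and equivalent to $\mu$. For every fixed convex set $K$,*
$$\mathbb P\Big(X\in K\ \text{ and }\ \tfrac{\mu_{i+1}(K)}{\mu_i(K)}\notin[\tfrac12,2]\ \text{ for some }i<N\Big)\le e^{-B}.$$

The law of this path depends only on $\mu$ and $B$. Drawing the path conditionally on its endpoint $X$ therefore costs no queries.

## 4 Surrogate Correction in the Black-Box Setting

Fix a $(D,L)$-instance and an integer $n\ge8$. Put $\theta=n/(n+1)$ and $J=\lceil2nL\rceil$. Define nested convex sets
$$K_j=\{R\le(1+1/n)^{J-j}\}\quad(0\le j\le J),\qquad K_{-1}=K_0.$$
For a measure $\mu$, write $Z_j=\mu(K_j)$ and $\rho_j=Z_j/Z_{j-1}$. If $\mu$ is log-concave, then $s\mapsto\log\mu(R\le s)$ is concave by Prékopa's theorem. Consecutive spacings between levels have ratio $\theta$, and $\rho_0=1$. Hence
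$$\rho_j\le\rho_{j-1}^{\theta}\qquad(1\le j\le J).\tag{2}$$

The routine $\mathsf{Try}(\mu,j)$ aims at the following behavior:
$$\text{succeed with probability }\rho_j(\mu)/b,\text{ and then return a sample of }\mu(\cdot\mid K_j).\tag{3}$$
By Eq. 2, an attempt at level $j-1$ succeeds about as often as level $j$ requires. After such a success, we follow a localization path toward the returned point until $\rho_{j-1}$ has grown by a polynomial factor. We then restart level $j$ from that easier measure. Each level will multiply the cost by a polynomial, however small the ratios $\rho_j$ are.

**Parameters.** Set $\delta=e^{-3D}$ and $B=3nD$, and take $N$ from Lemma 2. Set $b=\lceil C\log(N/\delta)\rceil$, $\kappa=64b^2$ and $M=64b\kappa$.

**Boost$(\mu,j)$.** For $h=1,2,\dots$, call $\mathsf{Try}(\mu,j)$. If it succeeds, return its point. Otherwise stop and fail with probability $\theta/h$.

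**Try$(\mu,j)$, base case.** If $j=0$ or $\mu$ is a point mass, draw $x\sim\mu$ and query $R(x)$. If $x\in K_j$, return $x$ with probability $1/b$. In all other cases, fail.

**Try$(\mu,j)$, recursive case.** Start with an empty pool and run $M$ independent rounds:

1. Call $\mathsf{Boost}(\mu,j-1)$. If it fails, end the round. If it returns $X$, draw the path of Lemma 2 from $\mu$, conditioned on $\mu_N=\delta_X$.
2. Make fresh calls to $\mathsf{Boost}(\mu,j-1)$ until $b$ have succeeded. Let $T$ be the number of calls.
3. For each $1\le i<N$, call $\mathsf{Boost}(\mu_i,j-1)$ exactly $\lfloor T/\kappa\rfloor$ times. Test $i$ *fires* if at least $b$ of these calls succeed. Let $\tau$ be the first test that fires, or $N$ if none does.
4. Call $\mathsf{Try}(\mu_\tau,j)$ a $\mathrm{Poisson}(T/M)$ number of times, and add the returned points to the pool.

If the pool ends with $S$ points, return a uniformly chosen one with probability $\min(1,S/b)$. Otherwise fail.

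The sampler repeats $\mathsf{Try}(\mu_*,J)$ until it succeeds, subject to a cap on the total number of calls. The levels cost $\mathrm{poly}(D,\log m)^{nL}$, and the remaining factor is $e^{O(D/n)}$. Balancing the two gives our main results.

**Theorem 1** (Convex Rare Events)**.** *For every $(D,L)$-instance, $\mu_*(\cdot\mid R\le1)$ can be sampled within TV distance $2e^{-D}$ with an expected number of queries at most*
$$\exp\Big(C\sqrt{D\,L\,\log(D+\log m)}\Big).$$

**Theorem 2** (Subexponential Surrogate Correction)**.** *Assume A and (SE). Let $0<\varepsilon\le1/4$ and $\Delta_\varepsilon=\Delta\log(1/\varepsilon)$. Then $\pi$ can be sampled within TV distance $\varepsilon$ with an expected number of queries at most*
$$\exp\Big(C\sqrt{\Delta_\varepsilon\,\log\Delta\,\log(\Delta_\varepsilon+\log d)}\Big).$$
*In particular, $Q_{\rm SG}\le Q_{\rm SE}\le(\Delta+\log d)^{C\sqrt\Delta}$.*

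## 5 Lower Bounds for Value-Accurate Surrogates

The hard instances use the unit ball $\Omega$ and
$$V(x)=\tfrac d2\|x\|^2,\qquad U(x)=V(x)+\varphi\big(G_1(x),\dots,G_{n+1}(x)\big).\tag{4}$$
The $G_k$ are independent Gaussian fields with widely separated correlation lengths, and $G_1$ is the finest. The function $\varphi$ is a convex staircase that hides $G_k$ until the finer fields have been made small. Any move that the algorithm can find to lower $G_k$ is long enough to refresh the finer fields. Each field therefore multiplies the work by a constant.

**Theorem 3** (Superpolynomial Cost of Value Accuracy)**.** *For all $d,\Delta\ge C$:*

1. $\log Q_{\rm SG}\ge c\min\{\Delta^{1/3},\sqrt{\log d}\}$.
2. $\log Q_{\rm MS}\ge c\min\{\Delta^{2/3},\sqrt{\log d}\}$.
3. $\log Q_{\rm P}\ge c\min\{\Delta/\sqrt{\log\Delta},\sqrt{\log d}\}$.

*These bounds hold with $\Omega$ and $V$ as in Eq. 4, and with $U$ infinitely differentiable and $(d/2)$-strongly convex.*

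Combining Eq. 1 with Theorems 2 and 3 gives the following comparison.

**Corollary 1** (The Tails of the Error Change the Exponent)**.** *For $\Delta\ge C$ and $d=\lceil e^{\Delta^2}\rceil$, the following bounds hold up to constant factors.*

| Error model | Lower bound on $\log Q$ | Upper bound on $\log Q$ |
|---|---|---|
| (SG), (SE) | $\Delta^{1/3}$ | $\Delta^{1/2}\log\Delta$ |
| (MS) | $\Delta^{2/3}$ | $\Delta$ |
| (P) | $\Delta/\sqrt{\log\Delta}$ | $\Delta$ |

## 6 Related Work

**Reweighting a known distribution.** Importance sampling typically needs a sample size exponential in the KL divergence (Chatterjee & Diaconis, 2018). For integration against general weights, Mathé & Novak (2007) show that the complexity is linear in the ratio of the largest weight to the smallest. Without convexity, an $L$-Lipschitz tilt of a Gaussian costs $\Theta(Le^{L^2/8})$ value queries (Vence-Nogueira, 2026). That algorithm also recurses along a Gaussian path. Theorem 2 shows that convexity roughly replaces the exponent $\Delta$ of rejection sampling by its square root.

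**Log-concave sampling and surrogates.** General samplers that use function values have cost polynomial in $d$ (Lovász & Vempala, 2007; Kook & Vempala, 2026). If $V$ is $\alpha$-strongly convex and $r$ is convex and $G$-Lipschitz, $\tilde O(G^2/\alpha)$ queries suffice (Gopi et al., 2022). Kutri & Scheichl (2026) prove mixing bounds for a surrogate chain under a gradient fidelity condition. Both results assume an accurate gradient. Zou & Wang (2026) obtain a dimension-free bound from a known warm Gaussian at condition number 2. Theorem 2 needs none of these assumptions.

**Lower bounds.** Multiscale Gaussian fields and branching arguments were used for sampling lower bounds by Zhou & Suzuki (2026) and Zou & Wang (2026). The latter obtain $\exp(c\sqrt{\log d/\log\log d})$. Their bounds allow gradient queries and hold at bounded condition number, and ours do neither. However, the perturbations of Zou & Wang have size polynomial in $d$, so they give no bound superpolynomial in $\Delta$. Ours have size polylogarithmic in $d$. The staircase is modeled on Nemirovski (1994).

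**Ingredients.** Nested level sets are the basis of subset simulation (Au & Beck, 2001), which relies on a Markov chain mixing at each level. Log-convexity gives annealing schedules of square-root length in Štefankovič et al. (2009), where samplers for the intermediate laws are assumed. Epigraph lifting is used by Kook & Vempala (2025). $\mathsf{Boost}$ is a known Bernoulli factory (Mendo, 2019). Our error analysis uses the "divine intervention" coupling of volume algorithms (Lovász & Vempala, 2006).

## 7 Conclusion

A convex surrogate with light-tailed value error $\Delta$ can be corrected at a cost subexponential in $\Delta$, but not at a cost polynomial in $\Delta$ and $\log d$. A mean-square guarantee, which is what regression usually supplies, is strictly weaker.

We have not determined the exact exponents. They lie between $1/3$ and $1/2$ for light tails, and between $2/3$ and $1$ for mean-square error. Our lower bounds do not cover uniformly bounded errors, for which a polynomial bound remains possible. We make no claim that the sampler is practical.

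## References

Anonymous. Surrogate-based constrained Langevin sampling with applications to optimal material configuration design. Manuscript under double-blind review, 2019.

S.-K. Au and J. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Probab. Eng. Mech.*, 2001.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. *STOC*, 2025.

Y. Kook and S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884, 2026.

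R. Kutri and R. Scheichl. Fast-mixing Markov chains without gradients. arXiv:2606.27564, 2026.

Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. *FOCS*, 2017.

L. Lovász and S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *J. Comput. Syst. Sci.*, 2006.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

P. Mathé and E. Novak. Simple Monte Carlo and the Metropolis algorithm. *J. Complexity*, 2007.

L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stoch. Process. Appl.*, 2019.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

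D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*, 2009.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

Z. Zou and M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

## A Background on Log-Concave and Gaussian Measures

**Log-concave measures.** Marginals of log-concave functions are log-concave (Prékopa, 1973). An isotropic log-concave density on $\mathbb R^m$ is at least $2^{-8m}$ on the centered ball of radius $1/9$. Its one-dimensional marginals satisfy $\mathbb Ee^{|Y|/2}\le C$ (Lovász & Vempala, 2007, Section 5).

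**Stochastic localization** (Eldan, 2013; Lee & Vempala, 2017). Let $\mu$ have bounded support. Let $\mu^t\propto e^{\langle c_t,x\rangle-\langle\Theta_tx,x\rangle/2}\mu$ have mean $a_t$ and covariance $A_t$. Suppose that $c_0=0$, $\Theta_0=0$ and
$$dc_t=H_t\,dW_t+H_t^2a_t\,dt,\qquad d\Theta_t=H_t^2\,dt,$$
where $H_t$ is bounded, symmetric and adapted. Then
$$d\mu^t(x)=\langle x-a_t,H_t\,dW_t\rangle\,\mu^t(x),\qquad dA_t=d(\text{martingale})-A_tH_t^2A_t\,dt.\tag{5}$$

**Gaussian inequalities.**

- For a centered Gaussian vector, conditioning on events $|Y_i|<c_i$ does not increase $\mathbb P(|Y_0|\ge a)$ (Šidák, 1967).
- If $(z_k,z_k')$ are independent standard Gaussian pairs with correlations in $[0,\varrho]$, the Hermite expansion gives $\mathrm{Cov}(F(z),F(z'))\le\varrho\,\mathbb EF^2$ (Gebelein's inequality).
- A centered Gaussian process on a subset of the unit ball of $\mathbb R^k$ that is $\lambda$-Lipschitz in $L^2$ has expected supremum at most $\lambda\sqrt k$ (Sudakov–Fernique; Vershynin, 2018).
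- Under a 1-strongly log-concave measure, a $\lambda$-Lipschitz function minus its median has sub-Gaussian norm at most $C\lambda$ (Vershynin, 2018).

**The Gaussian kernel** (Steinwart et al., 2006). The reproducing kernel Hilbert space (RKHS) of $e^{-\|x-y\|^2/2}$ consists of the functions $e^{-\|y\|^2/2}\sum_\alpha F_\alpha y^\alpha$, with squared norm $\sum_\alpha\alpha!F_\alpha^2$. In this norm on polynomials, $\prod_{i\le k}\langle v_i,y\rangle$ has norm at most $\sqrt{k!}\prod_i\|v_i\|$.

## B Proofs

### B.1 Lifting and Localization

*Proof of Lemma 1.* First take $y_{\max}=\infty$. Then $x\sim\nu$, the variable $E=y-V(x)$ is an independent unit exponential, and $R=2+(r-E)/a$. The function $R$ is convex because $U$ is.

Given $R\le1$, the law of $x$ is proportional to $\nu\min(1,e^{-r-a})$, and hence to $\pi\min(1,e^{r+a})$. Its distance from $\pi$ is at most $\pi(r<-a)\le e^{1-a/\Delta}=\varepsilon/4$.

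Jensen's inequality gives $\mathbb E_\nu|r|\le\Delta$, and so
$$\mathbb P(R\le0)\ge\mathbb E_\nu e^{-|r|-2a}\ge e^{-3a}.$$
Also $\mathbb P(R>60\Delta)\le\nu(r>59a\Delta)\le e^{1-59a}\le e^{-14D}$.

Now choose $y_{\max}$ so that truncation removes mass at most $e^{-2D}$. Both conditions for an instance then hold. The conditional law moves by at most $e^{-2D+3a}\le e^{-D}$. ∎

*Proof of Lemma 2.* After an affine map, $\mu$ is isotropic. Put $t_*=C(B+\log m)$ with $C$ large. Run the localization with $H_t=(A_t+e^{-t_*}I)^{-1/2}$. The coefficients are bounded and smooth in $(c_t,\Theta_t)$, so the solution exists for all time. Each $\mu^t$ is log-concave and equivalent to $\mu$.

Since $s^2/(s+u)\ge s-u$ for $s,u>0$, Eq. 5 gives $\frac d{dt}\mathbb E\,\mathrm{tr}A_t\le-\mathbb E\,\mathrm{tr}A_t+me^{-t_*}$. Thus
$$\mathbb E\,\mathrm{tr}A_{t_*}\le2me^{-t_*}.\tag{6}$$
Divide $[0,t_*]$ into $N-1=\lceil C'B^2t_*^2\rceil$ equal steps. Let $\mu_0,\dots,\mu_{N-1}$ be the measures at the grid times, and draw $X\sim\mu^{t_*}$.

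*All steps but the last.* Let $z_t=\mu^t(K)$. By Eq. 5, $dz_t=z_t\langle u_t,dW_t\rangle$ with $u_t=H_t\,\mathbb E_{\mu^t}[x-a_t\mid K]$. A standardized marginal $Y$ of $\mu^t$ satisfies $\mathbb E[e^{|Y|/2}\mid K]\le C/z_t$. Jensen's inequality and $H_t^2\preceq A_t^{-1}$ give
$$\|u_t\|\le C\log(2/z_t).$$
Stop when $z_t\le e^{-B}/4$. By optional stopping, the probability that this happens and $X\in K$ is at most $e^{-B}/4$.

Before stopping, $\|u_t\|\le CB$. Over one step, the quadratic variation and the drift of the stopped $\log z_t$ are therefore at most $C/(C't_*)$. For large $C'$, its increment exceeds $\log2$ in absolute value with probability at most $2e^{-t_*}$. The union over all steps has probability at most $e^{-B}/4$.

*The last step.* Let $X'$ be a conditionally independent draw from $\mu^{t_*}$. Then
$$\mathbb P(X\in K,\ z_{t_*}<1/2)\le2\,\mathbb P(X\in K,\ X'\notin K).$$

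Let $f$ be the density of $\mu$. The overlap $o(v)=\int\min(f(x),f(x+v))\,dx$ is log-concave, and $o(0)=1$. The lower bound on $f$ in Appendix A gives $o(v)\ge e^{-Cm^2}$ for $\|v\|=1/18$. Hence translation by any $\|v\|\le1/18$ moves $\mu$ by at most $1-o(v)\le Cm^2\|v\|$ in TV.

Put $\eta=e^{-t_*/4}$. For a unit vector $v$, let $S_v=\{x\in K:x+\eta v\notin K\}$. By convexity, the translates $S_v+k\eta v$ for $0\le k<\lceil\eta^{-1/2}\rceil$ are disjoint. Each has measure at least $\mu(S_v)-Cm^2\sqrt\eta$. Therefore $\mu(S_v)\le Cm^2\sqrt\eta$.

If $x\in K$ lies in none of the $2m$ sets $S_{\pm e_i}$, then $K$ contains the ball of radius $\eta/\sqrt m$ around $x$. By Eq. 6, $\mathbb E\|X-X'\|^2\le4me^{-t_*}$. It follows that
$$\mathbb P(X\in K,\ X'\notin K)\le Cm^3e^{-t_*/8}+4m^2e^{-t_*/2}\le e^{-B}/4.$$
The failure probabilities sum to at most $e^{-B}$. ∎

### B.2 The Sampler

*Proof of Theorem 1.* We analyze a *corrected* process. When a call to $\mathsf{Try}$ is about to fail, an observer who knows $R$ may intervene and supply a point, so that Eq. 3 holds exactly. Step 2 shows that this is possible. Steps 3 to 5 show that interventions are rare and that the number of calls is small.

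**Step 1: a potential.** Define
$$\Phi_j(\mu)=\rho_j^{-1/2}Z_j^{-2/n}\Big[1+\delta^{-1}\Big(\frac{1-Z_0}{Z_j}\Big)^{1/4}\Big]\ge1,\qquad \Phi_{-1}=\Phi_0.$$

Condition a localization path on $X\in K_j$. Up to time $i$, this law has density $Z_j(\mu_i)/Z_j(\mu)$ with respect to the unconditioned one. So $\mu_i(A)/Z_j(\mu_i)$ is a nonnegative supermartingale for every measurable $A$. Each of the two terms of $\Phi_j$ is a product of powers of such ratios, with nonnegative exponents of sum at most $1$. By Hölder's inequality,
$$\Phi_j(\mu_i)\ \text{ and }\ (\rho_j^{1/2}\Phi_j)(\mu_i)\ \text{ are supermartingales.}\tag{7}$$
For $j\ge1$, Eq. 2 gives $\Phi_{j-1}/\Phi_j\le(\rho_j/\rho_{j-1})^{1/2}\rho_j^{2/n}\le\rho_j^{3/(2n)}$. Hence, for all $j\ge0$,
$$\rho_j^{\theta-1}\Phi_{j-1}\le\Phi_j.\tag{8}$$

**Step 2: the output is dominated by the ideal law.** Suppose that all subcalls satisfy Eq. 3. If $\mathsf{Try}$ succeeds with probability $p$, then $\mathsf{Boost}$ makes
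$$\sum_{h\ge0}(1-p)^h\prod_{i=1}^h(1-\theta/i)=p^{\theta-1}$$
calls on average. It therefore succeeds with probability $p^\theta$, and its point has the same law as that of $\mathsf{Try}$.

Consider a recursive call $\mathsf{Try}(\mu,j)$. Put $q_i=(\rho_{j-1}(\mu_i)/b)^\theta$ and $q=q_0$. A round passes its first line with probability $q$. Given this, its path has the law conditioned on $X\in K_{j-1}$. The count $T$ is independent of the path, and $\mathbb ET=b/q$.

Given $T$, the index $\tau$ is a randomized stopping time. Conditionally on the history up to $\tau$, the point $X$ therefore has law $\mu_\tau(\cdot\mid K_{j-1})$. For $A\subset K_j$, a call to $\mathsf{Try}(\mu_\tau,j)$ returns a point of $A$ with probability $\mu_\tau(A\mid K_{j-1})/b$. So the expected number of pool points in $A$ is
$$Mq\cdot\frac{\mathbb ET}M\cdot\frac{\mu(A\mid K_{j-1})}b=\mu(A\mid K_{j-1}).\tag{9}$$
Each pool point is returned with probability $\min(1/S,1/b)$. The output measure is thus at most the one in Eq. 3, and the missing mass is $\mathbb E(S-b)_+/b$. The observer supplies exactly this missing part.

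At level $0$ the missing mass is $(1-Z_0)/b\le\delta\Phi_0$. A call at a point mass is exact, because its point lies in $K_{j-1}$.

**Step 3: the missing mass is at most $\delta\Phi_{j-1}(\mu)$.** Let $\tilde{\mathbb P}$ be the law of a round that passes its first line, reweighted by $qT/b$. This leaves the law of the path unchanged. Let $\mathcal W$ be the event that at least one of the following occurs:

- $qT\notin[b/2,2b]$;
- a test with $q_i\le\kappa q/4$ fires;
- a test with $q_i\ge8\kappa q$ does not fire.

When $qT\in[b/2,2b]$, these two kinds of test have mean success counts at most $b/2$ and at least $4b-1$, respectively. Chernoff bounds give $\mathbb P(\mathcal W\mid\text{path})\le CNe^{-cb}$. Since $\mathbb E(qT/b)^2\le2$, Cauchy–Schwarz and the choice of $b$ give
$$\tilde{\mathbb P}(\mathcal W\mid\text{path})\le\frac\delta{4bN}.\tag{10}$$

Apply Lemma 2 to $K_{j-1}$ and $K_{j-2}$. Except with probability $2e^{-B}/Z_{j-1}$, the path satisfies $q_{i+1}\le4q_i$ for all $i$. On such a path and outside $\mathcal W$, we have $q_\tau\le32\kappa q$. The round then contributes a Poisson number of points with conditional mean
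$$\frac TM\cdot\frac{\rho_j(\mu_\tau)}b\le\frac{Tq_\tau}M\le1.$$
The first inequality is Eq. 2, and it is immediate when $\tau=N$.

Write $S=S'+S''$, where $S'$ counts the points from rounds whose conditional mean is at most $1$. By Eq. 9, $\mathbb ES'\le1$. The rounds are independent, and $e^{(e-1)s}\le1+5s$ on $[0,1]$, so $\mathbb Ee^{S'}\le e^5$. Thus $\mathbb E(S'-b)_+\le e^{5-b}\le\delta/4$.

Every conditional mean is at most $T/(Mb)$. Hence $\mathbb ES''$ is at most the $\tilde{\mathbb P}$-probability that the conditional mean exceeds $1$:
$$\mathbb ES''\le\frac\delta4+\min\Big(1,\frac{2e^{-B}}{Z_{j-1}}\Big)\le\frac\delta4+2\delta^2Z_{j-1}^{-2/n}.$$
Adding the two bounds proves the claim.

**Step 4: cost.** Charge $1$ for each call to $\mathsf{Try}$ and $1/\delta$ for each intervention. Let $\Lambda=6Mb^2N$. We claim that, including all subcalls,
$$\mathbb E[\text{charge of }\mathsf{Try}(\mu,j)]\le\Lambda^{j+1}\Phi_{j-1}(\mu).\tag{11}$$
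Let $t=\lceil e^{2D}\rceil$. The observer answers calls at recursion depth greater than $t$ exactly and at no charge. We argue by downward induction on the depth. A point mass costs $1$, and level $0$ costs at most $1+\Phi_0$.

In the recursive case write $\Phi=\Phi_{j-1}$. By the induction hypothesis and Eq. 8, a call to $\mathsf{Boost}(\mu',j-1)$ has expected charge at most
$$(\rho_{j-1}(\mu')/b)^{\theta-1}\Lambda^j\Phi_{j-2}(\mu')\le b\Lambda^j\Phi(\mu').$$
On average, a round makes $1+b$ such calls at $\mu$ and at most $b$ at each $\mu_i$. By Eq. 7 and the independence of $T$ and the path, their total expected charge is at most $2Mb^2N\Lambda^j\Phi(\mu)$.

The calls in the fourth line of the rounds have total expected charge at most
$$b+b\Lambda^{j+1}\,\tilde{\mathbb E}[\Phi(\mu_\tau);\ \tau<N].$$
Outside $\mathcal W$, the event $\tau<N$ implies $q_\tau>\kappa q/4$, and so $\rho_{j-1}(\mu_\tau)\ge16b^2\rho_{j-1}(\mu)$. Optional stopping for $\rho_{j-1}^{1/2}\Phi$ bounds this part of the expectation by $\Phi(\mu)/(4b)$. On $\mathcal W$, bound $\Phi(\mu_\tau)$ by $\sum_{i<N}\Phi(\mu_i)$. Eqs. 7 and 10 then give $\Phi(\mu)/(4b)$ again.

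With Step 3, the total is at most
$$1+\Phi(\mu)+b+2Mb^2N\Lambda^j\Phi(\mu)+\tfrac12\Lambda^{j+1}\Phi(\mu)\le\Lambda^{j+1}\Phi(\mu),$$
which proves Eq. 11.

**Step 5: the root.** Concavity of $\log\mu_*(R\le s)$ at $s=0,1,1+1/n$ gives $\rho_J(\mu_*)\ge e^{-D/n}$. Also $Z_J\ge e^{-D}$ and $1-Z_0\le e^{-13D}$. Therefore $\Phi_{J-1}(\mu_*)\le\Phi_J(\mu_*)\le2e^{5D/(2n)}$.

The corrected sampler makes $b/\rho_J$ root calls on average, and its output is exact. Its expected charge is at most
$$\Gamma=2b\Lambda^{J+1}e^{4D/n}.$$
Put $\ell=\log(D+\log m)$ and $n=\lfloor\sqrt{D/(L\ell)}\rfloor$. If $n\ge8$, then $\log\Lambda\le C\ell$, and so $\log\Gamma\le C\sqrt{DL\ell}$.

If $n<8$ or $\Gamma>e^D$, plain rejection sampling costs at most $e^D$ and already meets the stated bound. Otherwise run the real sampler, and abort with an arbitrary output after $t$ calls. It agrees with the corrected sampler until an intervention occurs or the cap is reached. These events have probabilities at most $\delta\Gamma\le e^{-2D}$ and $\Gamma/t\le e^{-D}$. Each call itself makes at most one query, so the expected number of queries is at most $\Gamma+t\delta\Gamma\le2\Gamma$. ∎

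*Proof of Theorem 2.* Apply Theorem 1 to the instance of Lemma 1, with $m=d+1$. A query to $R$ is one query to $U$. The TV error is at most $\varepsilon/4+3e^{-D}\le\varepsilon$. ∎

### B.3 The Lower Bounds

Notation here is independent of Section 4. Let $n$ be large, and set $p=2^n$ and $\omega_k=p^{20(n+2-k)}$ for $0\le k\le n+1$. Let $G_1,\dots,G_{n+1}$ be independent smooth centered Gaussian fields on $\mathbb R^d$ with covariances $e^{-\omega_k^2\|x-y\|^2/2}$.

For one such field $G$, with parameter $\omega$, and a finite set $\mathcal X$, write $G^{\mathcal X}=\mathbb E[G\mid G|_{\mathcal X}]$. This is the interpolant of least RKHS norm. Its norm $\|G^{\mathcal X}\|$ increases with $\mathcal X$, and
$$|G(x)-G(y)|\le\omega\|x-y\|\,\|G^{\mathcal X}\|\qquad(x,y\in\mathcal X).\tag{12}$$

**Lemma 3** (Fresh Values)**.** *Let $|\mathcal X|<p$. Condition on exact values of $G$ at some points of $\mathcal X$, and on inequalities $|G(x_i)|<c_i$ with $c_i\ge1$ at the others. Suppose $x$ is farther than $p^5/\omega$ from every point with an exact value. Then, for $a\ge1$, the conditional probability of $\{|G(x)|\ge a,\ \|G^{\mathcal X}\|\le p\}$ is at most $4e^{-(a-1)^2/2}$.*

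*Proof.* Rescale so that $\omega=1$. Join points of $\mathcal X\cup\{x\}$ at distance less than $p^4$. Let $\mathcal A$ be the component of $x$, and let $\mathcal B$ be the remaining points. All exact values lie in $\mathcal B$.

Fix a point of $\mathcal A$ and take it as the origin. Put
$$F(y)=\prod_{v\in\mathcal B}\big(1-\langle v,y\rangle/\|v\|^2\big).$$
Its part of degree $k$ has norm at most $\binom pk\sqrt{k!}\,p^{-4k}\le p^{-3k}/\sqrt{k!}$. So $\|F-1\|\le2p^{-3}$. The function $e^{-\|y\|^2/2}F(y)$ vanishes on $\mathcal B$ and is therefore orthogonal to $G^{\mathcal B}$. The reproducing property gives $|G^{\mathcal B}(0)|\le2p^{-3}\|G^{\mathcal B}\|$.

Condition further on $G|_{\mathcal B}$. We may assume $\|G^{\mathcal B}\|\le p$, since otherwise the event fails. On $\mathcal A$ we then have $G=G^{\mathcal B}+G'$, where $|G^{\mathcal B}|\le\eta:=2p^{-2}$. Before imposing the inequalities on $\mathcal A$, the vector $G'$ is centered Gaussian with variances at most $1$.

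Let $\mathcal C(s)$ be the event that $|G'(x_i)|<sc_i$ for all $x_i\in\mathcal A\cap\mathcal X$. The remaining conditioning event lies between $\mathcal C(1-\eta)$ and $\mathcal C(1+\eta)$. Dilating a Gaussian vector of rank at most $p$ gives
$$\frac{\mathbb P(\mathcal C(1+\eta))}{\mathbb P(\mathcal C(1-\eta))}\le\Big(\frac{1+\eta}{1-\eta}\Big)^p\le2.$$
By Šidák's inequality on $\mathcal C(1+\eta)$, the required probability is at most $2\,\mathbb P(|G'(x)|\ge a-\eta)\le4e^{-(a-1)^2/2}$. ∎

**The staircase.** Take weights $w_1\ge\dots\ge w_n=1$ and parameters $g,\lambda\ge0$ and $A,H>0$. For $z\in\mathbb R^{n+1}$ and $1\le k\le n$, set
$$\sigma=z_{n+1}-g,\qquad a_k=100\sum_{i>k}w_i,\qquad f_k=a_k+w_k(z_k+\sigma+50),$$
$$Y=A\big(1+\max_kf_k/H\big)_+,\qquad \varphi_0=Y-\lambda z_{n+1}.$$
Let $\varphi$ be the convolution of $\varphi_0$ with a smooth probability density of small support. We choose the support so that shifts within it change $\varphi_0$ and every $f_k$ by at most $0.1$. Then $\varphi$ is smooth and convex. Define $U$ by Eq. 4, write $\mathbf G=(G_1,\dots,G_{n+1})$, and let
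$$\mathcal T=\{z:|\sigma|\le10,\ \max_kf_k<0\}.$$

**Lemma 4** (Each Field Multiplies the Cost)**.** *An algorithm making $q$ queries to $U$ queries a point with $\mathbf G(x)\in\mathcal T$ with probability at most $q(2/3)^n$.*

*Proof.* We may assume that the algorithm is deterministic and that $1\le q<p$. Let $\mathcal X$ be its set of queries.

*A good event.* Each query increases $\|G_k^{\mathcal X}\|^2$ either by zero or by the square of a conditionally standard normal variable. So this squared norm is stochastically dominated by $\chi^2_p$.

For a cutoff $\vartheta\in[10,11]$, let $\mathcal E$ be the event that $\|G_k^{\mathcal X}\|\le p$ for all $k$, and that no query has $\big||\sigma|-\vartheta\big|\le p^{-11}$. Averaging over $\vartheta$, we can fix a value for which $\mathbb P(\mathcal E^c)\le p^{-9}$.

Call a query *inside* if $|\sigma|\le\vartheta$, and put $R_k=p^8/\omega_k$. On $\mathcal E$, Eq. 12 shows that every query within $R_n$ of an inside query is also inside.

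*A more informative record.* At each query, first reveal $G_{n+1}$. If the query is not inside, reveal all the other fields. If it is inside, reveal $G_1,G_2,\dots$ up to the first $i\le n$ with $f_i\ge a_i$. Call this $i$ the *depth* of the query, and set the depth to $n+1$ if there is no such $i$. Then, for $j=i+1,\dots,n$, reveal $G_j$ if $|G_j|\ge25(j-i)$, and otherwise record only that $|G_j|<25(j-i)$.

An unrevealed field has $f_j<a_j+w_j(25(j-i)+61)\le a_i-1$, so it does not affect $\varphi$. The record therefore determines every oracle answer. All query points and thresholds are functions of the earlier record. Consequently, given the record at any moment, $G_j$ has its prior law conditioned on its recorded values and symmetric inequalities, as in Lemma 3.

*Pioneers.* An *$i$-pioneer* is an inside query of depth at least $i$ with no earlier such query within distance $R_{i-1}$. Let $N_i$ be their number. Starting from an inside query $x$ of depth at least $i$ and following earlier neighbors, we reach an $i$-pioneer $x^{(i)}$, no later than $x$, within distance $pR_{i-1}$. On $\mathcal E$, for $i\le j\le n$,
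$$\|x-x^{(i)}\|\le p^{-11}/\omega_j,\qquad |G_j(x)-G_j(x^{(i)})|\le1.\tag{13}$$

For $i\le j\le n$, call an $i$-pioneer *$j$-lucky* if $|G_j|\ge10(j-i+1)$ there, and $G_j$ was not revealed at any earlier query within distance $p^5/\omega_j$. Let $L_{ij}$ be their number. Everything in this definition except the size of $G_j$ is known just before $G_j$ is examined. Lemma 3 gives
$$\mathbb E[L_{ij};\mathcal E]\le100^{-(j-i+1)}\,\mathbb EN_i.\tag{14}$$

*Branching.* Work on $\mathcal E$, and let $y$ be a $(j+1)$-pioneer. Then $G_j(y)$ is revealed and $G_j(y)<-39$. Starting from $y$, repeatedly move to an earlier query within distance $2p^5/\omega_j$ at which $G_j$ was revealed. This ends at a query $x$ with $\|x-y\|\le2p^6/\omega_j$, so $x$ is inside.

Put $i=\min(\mathrm{depth}(x),j)$. By Eq. 13, $G_j$ was not revealed earlier within distance $p^5/\omega_j$ of $x^{(i)}$. There are two cases.

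- If $i<j$, then $|G_j(x)|\ge25(j-i)$, so $x^{(i)}$ is $j$-lucky.
- If $i=j$ and $x^{(j)}$ is not $j$-lucky, then $|G_j(x^{(j)})|<10$, whereas $G_j(y^{(j)})<-38$. So $x^{(j)}$ and $y^{(j)}$ are distinct $j$-pioneers.

All these points lie within $R_j/3$ of $y$, and distinct $(j+1)$-pioneers are more than $R_j$ apart. Thus $N_{j+1}\le N_j/2+\sum_{i\le j}L_{ij}$ on $\mathcal E$. With Eq. 14,
$$\mathbb EN_{j+1}\le\tfrac12\mathbb EN_j+\sum_{i\le j}100^{-(j-i+1)}\mathbb EN_i+qp^{-9}.$$
Since $N_1\le q$, induction gives $\mathbb EN_j\le q(2/3)^{j-1}$ for $j\le n+1$. A query with $\mathbf G(x)\in\mathcal T$ is inside and has depth $n+1$, so it forces $N_{n+1}\ge1$. ∎

*Proof of Theorem 3.* We use three choices of parameters.

| Model | $w_k$ | $H$ | $g$ | Resulting error |
|---|---|---|---|---|
| (SG) | $1$ | $n$ | $0$ | $O(n^3)$ |
| (MS) | $2^{n-k}$ | $1$ | $151+C\sqrt n$ | $O(n^{3/2})$ |
| (P) | $2^{n-k}$ | $1$ | $151+C\sqrt{\log n}$ | $O(n\sqrt{\log n})$ |

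Put $u_k=50+(a_k+H)/w_k$, $S=\sum_k(u_k+10)^2$ and $A=S+10$. Then $S=\Theta(n^3)$ in the first row and $S=\Theta(n)$ in the other two. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n+1}$, and let $\bar\pi\propto e^{-\varphi}\gamma$.

**Step 1: $\bar\pi$ concentrates on $\mathcal T$.** Let $h(t)=\mathbb E_\gamma[e^{-Y}\mid z_{n+1}=t]$. This function is log-concave, nonincreasing and at most $1$. We have $Y=0$ when $z_k\le-u_k-|\sigma|$ for all $k$. A standard normal variable is below $-u$ with probability at least $e^{-u^2}$ for $u\ge2$. Hence
$$\log(1/h(t))\le\sum_k(u_k+|t-g|)^2.\tag{15}$$

Let $-s$ be a supergradient of $\log h$ at $g$. Then $0\le s\le\log h(g)-\log h(g+1)\le S$. Choose $\lambda=g+s$.

Under the law proportional to $e^{-\varphi_0}\gamma$, the density of $\sigma$ is a standard normal density times a log-concave function maximized at $0$. So $|\sigma|$ is stochastically dominated by the absolute value of a standard normal variable. For each $|\sigma|\le10$, the conditional probability of $\max_kf_k\ge0$ is at most $e^{-A}/h\le e^{-10}$. Smoothing changes densities by a factor of at most $e^{0.2}$. Therefore
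$$\bar\pi(\mathcal T^c)\le10^{-4}.\tag{16}$$

**Step 2: the size of $\varphi$ under $\gamma$ and $\bar\pi$.**

*(SG).* The function $\varphi$ is $CS$-Lipschitz. It satisfies $|\varphi|\le CS$ with probability greater than $1/2$ under $\gamma$, and also under $\bar\pi$ by Eq. 16. Both measures are 1-strongly log-concave. Hence $\mathbb Ee^{\varphi^2/(CS)^2}\le2$ under both.

In the other two rows $a_k\le100w_k$, so
$$Y\le A2^n\sum_k(z_k+z_{n+1}-g+151)_+.$$

*(MS).* This bound gives $\mathbb E_\gamma Y^2\le1$, and so $\mathbb E_\gamma\varphi^2\le Cn^2$. Under the law proportional to $e^{-\varphi_0}\gamma$, we have $\mathbb E[e^Y\mid z_{n+1}]=1/h(z_{n+1})$. By Eq. 15, $\mathbb E[Y^2\mid\sigma]\le Cn^2(1+|\sigma|)^4$. Also $\mathbb E(\lambda z_{n+1})^2\le Cn^3$. Thus $\mathbb E_{\bar\pi}\varphi^2\le Cn^3$.

*(P).* With $\gamma$-probability at least $1-10^{-4}$, we have $Y=0$ and $|z_{n+1}|\le10$. On $\mathcal T$ we have $|\varphi_0|\le A+\lambda(g+10)$. So $|\varphi|\le Cn\sqrt{\log n}$ with probability at least $1-10^{-4}$ under both measures.

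**Step 3: transfer to $\mathbb R^d$.** Assume $d\ge2^{C_1n^2}$ for a large constant $C_1$.

The process $(x,v)\mapsto\partial_v^2G_k(x)$, for $\|x\|\le1$ and $\|v\|\le1$, is $C\omega_k^3$-Lipschitz in $L^2$. This follows from its spectral representation $-\langle\xi,v\rangle^2e^{i\langle\xi,x\rangle}$ with $\xi\sim\mathcal N(0,\omega_k^2I)$. Sudakov–Fernique gives
$$\mathbb E\sup_\Omega\|\nabla^2G_k\|_{\rm op}\le C\omega_k^3\sqrt d.$$
Since $\varphi$ is convex, $\nabla^2U\succeq dI+\sum_k\partial_k\varphi\,\nabla^2G_k$. Also $|\partial_k\varphi|\le2^{Cn}$ and $\omega_k\le2^{Cn^2}$. So $U$ is $(d/2)$-strongly convex with probability at least $0.9$.

Let $Z=\int e^{-\varphi(\mathbf G(x))}\nu(dx)$. Each $\mathbf G(x)$ has law $\gamma$. Integrating Eq. 15 over $t\in[g,g+1]$ gives $\mathbb EZ=\mathbb E_\gamma e^{-\varphi}\ge e^{-n^C}$. Also $\mathbb E_\gamma e^{-2\varphi}\le e^{1+2\lambda^2}\le e^{n^C}$.

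A ball of radius $1/4$ has $\nu$-measure at most $e^{d/2}4^{-d}\le2^{-d}$. Gebelein's inequality therefore gives
$$\mathrm{Var}\,Z\le e^{n^C}\big(2^{-d}+e^{-\omega_{n+1}^2/32}\big).$$
So $Z\ge\mathbb EZ/2$ with probability at least $0.99$.

Fix any $F\ge0$. By Markov's inequality, outside a further event of probability $0.03$,
$$\mathbb E_\nu F(\mathbf G)\le100\,\mathbb E_\gamma F,\qquad \mathbb E_\pi F(\mathbf G)\le100\,\mathbb E_{\bar\pi}F.$$
Apply this to $\mathbb 1_{\mathcal T^c}$ and to the function of $\varphi$ bounded in Step 2. For (SG), Jensen's inequality absorbs the factor $100$ into the error scale.

With probability at least $0.8$, the instance thus has three properties: $U$ is $(d/2)$-strongly convex, $r=\varphi(\mathbf G)$ has the error listed in the table, and $\pi(\mathbf G\in\mathcal T)\ge0.9$.

**Step 4: conclusion.** Take a correct sampler with expected cost at most $Q$. Stop it if it tries to exceed $10Q$ queries, and otherwise query its output. It queries a point with $\mathbf G(x)\in\mathcal T$ with probability at least $0.8\,(0.9-0.25-0.1)>0.4$. Lemma 4 gives
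$$10Q+1\ge0.4\,(3/2)^n.$$
Take the largest $n$ for which the error in the table is at most $\Delta$ and $2^{C_1n^2}\le d$. This yields the three bounds. ∎
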